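# Offline Constrained Multi-Objective Reinforcement Learning with Linear Kernels via a Self-Consistent Reference Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pessimistic multi-objective RL needs error bars on the transition kernel that serve all objectives at once. For linear kernels, Wu et al. (2021) obtain them by ridge regression against a given measure on next states. Their guarantee depends polynomially on the mass and regularity of that measure. We ask which measure should be used, and show that the kernel's own upper confidence bound is the right choice. This choice solves a fixed-point equation that interpolates between Fisher weights and Lewis weights. From $N$ independent trajectories, $O(\log\log N)$ ridge regressions give a Bernstein-type interval for every entry of the kernel, with no burn-in and no lower bound on transition probabilities. The intervals can shrink at rate $\widetilde O(N^{-1/2})$ where maximum likelihood errs by a constant. They yield a polynomial-time algorithm with the minimax rate $\widetilde O(\sqrt{\varsigma dH^3/N})$ in the dimension $d$, horizon $H$ and single-policy coverage $\varsigma$.

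## 1 Introduction

A controller with several objectives often serves users with different preferences and safety limits. If it is trained from a fixed log, it must know how far each estimated transition can be trusted. Wu et al. (2021) formalize this through an uncertainty quantifier: an interval for every transition probability, shared by all objectives.

For a kernel that is linear in features $\psi(s,a,s')$, they regress the observed next states on $\psi$ in $L^2(\mathrm ds')$. The model does not single out the measure $\mathrm ds'$. Multiplying it by a positive function and dividing $\psi$ by that function leaves the model unchanged, but changes the estimator. Their rate, $\widetilde O(\varsigma RdH^2\sqrt{|\mathcal S|/N})$, depends on the measure through its mass $|\mathcal S|$ and a regularity constant $R$. (In this section we omit a common factor that accounts for the scale of the objectives and the constraint penalty.)

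There are three obstacles to choosing the measure well.

(i) Efficiency calls for weighting each entry by its inverse probability, which is unknown and may be infinite.

(ii) Entries share parameters, so changing one weight changes the error at every other entry.

(iii) Maximum likelihood chooses weights implicitly, but its guarantee concerns the total error over the dataset. Pessimistic planning needs to know where that error lies.

We therefore study the following question:

*Against which measure should a linear kernel be regressed, and what uncertainty remains under that choice?*

Our answer is Self-Consistent Regression (SCORE). Its measure $\nu$ approximately solves
$$\nu=\text{kernel}+\text{width of the interval obtained by regressing against }\nu .$$
The contributions are as follows.

(i) SCORE gives a valid quantifier for every feature map and every sample size. Its widths are at most three times the self-consistent ones (Theorem 2).

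(ii) Combined with convex programming, it attains the minimax rate $\widetilde O(\sqrt{\varsigma dH^3/N})$ without knowing $\varsigma$ or the behavior policies (Corollary 1 and Theorem 5). This improves the rate above by a factor $R\sqrt{\varsigma dH|\mathcal S|}$.

(iii) Once the widths fall below the probabilities they estimate, each is optimal at the given instance up to a logarithmic factor (Theorem 4). Intervals as short as ours cannot in general be centered at the maximum likelihood estimator (Proposition 1).

(iv) For adaptively collected data, a sequential version attains $\widetilde O(d\sqrt{\varsigma H^3/N})$ (Theorem 3).

### 1.1 Related works

**Offline RL.** Chen et al. (2022) treat tabular constrained MDPs. For general model classes, Uehara and Sun (2022) and Wang et al. (2024) plan against the worst model in a likelihood ball. With $dH$ parameters, the bound of Wang et al. has the same worst-case order as ours. It also adapts to the return variance and allows adaptive data. We know of no polynomial-time implementation of this planning step for linear kernels, and every likelihood ball inherits the error in Proposition 1. To our knowledge, ours is the first polynomial-time algorithm with the minimax rate for offline multi-objective RL with linear kernels.

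**Estimating linear kernels.** Value-targeted regression (Ayoub et al., 2020) uses one test function per transition. Wu et al. (2021) and Li et al. (2024) use all next states with equal weights, and their bounds are polynomial in $|\mathcal S|$. With independent data it is routine to replace the $\sqrt d$ in their confidence radii by a logarithm, but the dependence on $|\mathcal S|$ remains. For logistic regression, Jun et al. (2021) give variance-adaptive intervals with a logarithmic multiplier, after a dimension-dependent burn-in.

**Weighted regression.** Zhou and Gu (2022) combine variance and uncertainty in sequential regression weights. Theorem 3 is a function-valued version of that idea. Mutný and Krause (2021) weight Poisson counts by upper confidence bounds, Ye et al. (2023) compute offline uncertainty weights by iteration, and Baby et al. (2023) alternate regression and reweighting on fresh data. Without the kernel and ridge terms, our equation defines the $\ell_1$ weights of Lewis (1978). Our contraction argument is that of Cohen and Peng (2015).

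### 1.2 Notations

We write $x=(s,a)$ and call $e=(x,s')$ an *entry*. Inequalities, minima and positive parts of arrays are entrywise. We set $\|v\|_\Lambda^2=v^\top\Lambda v$ and $0/0=0$. The letters $C,c$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

## 2 Preliminaries

### 2.1 Linear kernel CMOMDPs

A constrained multi-objective MDP (CMOMDP) has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, a fixed initial state and kernels $P_h$. Its random costs lie in $[0,1]^D$ and have means $\boldsymbol c_h(x)$. For a policy $\pi$, let $\boldsymbol V^\pi\in\mathbb R^D$ be the expected total cost and $\mu_h^\pi$ the law of $x_h$.

The preference $g$ is convex and 1-Lipschitz in the Euclidean norm, and the target $\mathcal W^*$ is closed and convex. Let $\pi^*$ be a Markov policy minimizing $g(\boldsymbol V^\pi)$ subject to $\boldsymbol V^\pi\in\mathcal W^*$, and set
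$$\mathrm{SubOpt}(\pi)=g(\boldsymbol V^\pi)-g(\boldsymbol V^{\pi^*}),\qquad \mathrm{Violation}(\pi)=\operatorname{dist}(\boldsymbol V^\pi,\mathcal W^*).$$

**Assumption 1** (Exact penalty)**.** For a known $\rho>0$, every policy satisfies $\mathrm{SubOpt}(\pi)\ge-\frac\rho2\mathrm{Violation}(\pi)$.

This is the inequality that Wu et al. draw from their geometric Slater condition (their Lemma 4). We do not need $g$ to be monotone or $\mathcal W^*$ to be a lower set.

**Definition 1** (Linear kernel CMOMDP)**.** For known kernels $P_h^0$ and known features $\psi(x,s'),\varphi(x)\in\mathbb R^d$ with $\sum_{s'}\psi(x,s')=0$,
$$P_h=P_h^0+\psi^\top\theta_h,\qquad c_h^i=\varphi^\top\theta_h^i .$$
All parameters have Euclidean norm at most a known $B$.

The model of Wu et al. takes this form after subtracting any one valid kernel and restricting to directions with zero row sums. Our rates for independent data do not depend on $B$.

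### 2.2 Offline learning

The dataset consists of $N\ge2$ trajectories, with transitions $(x_h^\tau,\boldsymbol c_h^\tau,s_{h+1}^\tau)$.

**Assumption 2** (Independent trajectories)**.** The trajectories are independent, and trajectory $\tau$ follows an unknown behavior policy $\pi^\tau$.

Theorem 3 needs only *compliance*: given the entire past, each cost and next state has the law prescribed by the CMOMDP at the current state and action.

**Definition 2** (Wu et al., 2021)**.** Estimates $\widehat P_h,\widehat{\boldsymbol c}_h$ and widths $\Gamma_h,\Gamma_h^c$ form a *$\xi$-uncertainty quantifier* if, with probability at least $1-\xi$,
$$|\widehat P_h-P_h|\le\Gamma_h,\qquad|\widehat c_h^i-c_h^i|\le\Gamma_h^c\qquad\text{for all }h\in[H],\ i\in[D].\tag{1}$$

## 3 Self-Consistent Regression (SCORE)

Sections 3.1 and 3.2 concern one step $h$, which we drop from the notation. Its data are $(x_\tau,s'_\tau)_{\tau\le N}$. Entries with $\psi(e)=0$ are known. They get width zero and are omitted from all measures and sums in the estimator.

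### 3.1 The self-consistent measure

Set
$$J=1+\lceil\log_2\log_2(2N^2)\rceil,\qquad\iota=\log\big(5HJDd|\mathcal S|^2|\mathcal A|/\xi\big),\qquad\beta=3\sqrt\iota .$$
Assign each trajectory to an independent uniformly random fold $j_\tau\in[J]$. A *reference measure* is a positive array $\nu(x,s')$. Define
$$A_x(\nu)=\sum_{s'}\frac{\psi(x,s')\psi(x,s')^\top}{\nu(x,s')},\qquad\Lambda_j(\nu)=B^{-2}I+\sum_{\tau:j_\tau=j}A_{x_\tau}(\nu).$$
Ridge regression on fold $j$ with weights $1/\nu$ gives
$$\widehat\theta_j(\nu)=\Lambda_j(\nu)^{-1}\sum_{\tau:j_\tau=j}\sum_{s'}\frac{\psi(x_\tau,s')}{\nu(x_\tau,s')}\big(\mathbb 1\{s'_\tau=s'\}-P^0(s'|x_\tau)\big).\tag{2}$$
The candidate width is
$$G(\nu)(e)=\beta\max_{j\in[J]}\|\psi(e)\|_{\Lambda_j(\nu)^{-1}}.$$

Bernstein's inequality validates this width under two conditions. The variance is controlled if $\nu\ge P$, and the influence of any one observation is controlled if $\nu\ge G(\nu)$. Since $G$ increases with $\nu$, we want $\nu$ as small as these conditions allow. This leads to the equation $\nu=P+G(\nu)$.

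**Lemma 1** (Fixed point)**.** *If $\nu\le M\nu'$ with $M\ge1$, then $G(\nu)\le\sqrt M\,G(\nu')$. For every array $u\ge0$, the equation $\nu=u+G(\nu)$ has a unique positive solution $\nu[u]$. Any positive $\nu$ with $u+G(\nu)\le\nu$ satisfies $\nu[u]\le\nu$.*

*Proof.* The hypothesis gives $\Lambda_j(\nu)\succeq\Lambda_j(\nu')/M$, which proves the first claim. Hence $\nu\mapsto u+G(\nu)$ is monotone and is a $\frac12$-contraction in the complete metric $\max_e|\log(\nu(e)/\nu'(e))|$. Its iterates converge to a unique fixed point, and they decrease if $u+G(\nu)\le\nu$. ∎

We call $\nu^*=\nu[P]$ the *self-consistent measure* and $\Gamma^*=G(\nu^*)=\nu^*-P$ the *self-consistent width*.

For example, consider an entry with its own parameter and $n$ samples per fold. Ignoring the ridge and the row-sum constraint, $(\Gamma^*)^2=\beta^2(P+\Gamma^*)/n$. Thus $\Gamma^*\asymp\beta\sqrt{P/n}+\beta^2/n$, which is the tabular Bernstein interval.

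### 3.2 Estimating the kernel

Because $P$ is unknown, we approach $\nu^*$ from above, spending one fold per round.

> **Algorithm 1** SCORE.
> 1. Compute any $\nu_1$ with $N\nu[P^0]\le\nu_1\le2N\nu[P^0]$.
> 2. For $k=1,\dots,J$, set
> $$\widehat P^{(k)}=P^0+\psi^\top\widehat\theta_k(\nu_k),\qquad\Gamma^{(k)}=G(\nu_k),\qquad\nu_{k+1}=\min\{\nu_k,\ \widehat P^{(k)}_++\Gamma^{(k)}\}.$$
> 3. Return $\widehat P=\widehat P^{(J)}$ and $\Gamma=\Gamma^{(J)}$.

Step 1 iterates the contraction of Lemma 1 and does not use the next states.

For costs, we use ordinary ridge regression on all the data, with $\Sigma=B^{-2}I+\sum_\tau\varphi(x_\tau)\varphi(x_\tau)^\top$. We clip its predictions to $[0,1]$ and set $\Gamma^c=\beta\|\varphi\|_{\Sigma^{-1}}$.

### 3.3 Pessimistic planning

The quantifier could be passed directly to the dual iteration of Wu et al. That method adds errors linearly over the horizon. To save a factor $\sqrt H$, we instead use an absorbing halt state $\dagger$, in the spirit of Kidambi et al. (2020), and penalize the square root of the halting probability.

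Choose probability vectors $\widetilde P_h(\cdot|x)$ inside the intervals (1), or arbitrarily if none exists. Set
$$\gamma_h(x)=\min\Big\{1,\ 12\sum_{s'}\frac{\Gamma_h(x,s')^2}{\widetilde P_h(s'|x)+\Gamma_h(x,s')}+\Gamma_h^c(x)^2\Big\}.$$
The *halting model* has kernels $(1-\gamma_h)\widetilde P_h+\gamma_h\delta_\dagger$ and costs $\widehat{\boldsymbol c}_h\in[0,1]^D$, with zero cost at $\dagger$. Let $\widetilde{\boldsymbol V}^\pi$ be its value and $q(\pi)$ its halting probability.

> **Algorithm 2** Pessimistic planning for a convex $F$ that is $L$-Lipschitz in $\|\cdot\|_\infty$.
> 1. For each $u\in\{2^{-k}:0\le k\le\lceil\log_2N\rceil\}$, let $\pi_u$ minimize $F(\widetilde{\boldsymbol V}^\pi)$ subject to $q(\pi)\le u^2$, if this is feasible.
> 2. Return the policy $\widehat\pi=\pi_u$ with the least $F(\widetilde{\boldsymbol V}^{\pi_u})+6LHu$.

Both $\widetilde{\boldsymbol V}^\pi$ and $q(\pi)$ are linear in the occupancy measure of the halting model. Each problem in step 1 is therefore a convex program in $H|\mathcal S||\mathcal A|$ variables, and the output is a Markov policy. For a CMOMDP we take $F=g+\rho\operatorname{dist}(\cdot,\mathcal W^*)$ and $L=(1+\rho)\sqrt D$.

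## 4 Theoretical results

### 4.1 Results for general quantifiers

Define the uncertainty of a policy by
$$U(\pi)=\sum_{h=1}^H\mathbb E_\pi\bigg[\min\Big\{1,\sum_{s'}\frac{\Gamma_h(x_h,s')^2}{P_h(s'|x_h)+\Gamma_h(x_h,s')}\Big\}+\min\{1,\Gamma_h^c(x_h)^2\}\bigg].\tag{3}$$
This quantity is nondecreasing in the widths.

**Theorem 1** (Suboptimality and constraint violation)**.** *On the event (1), for all $F$ as in Algorithm 2 and all Markov policies $\pi$,*
$$F(\boldsymbol V^{\widehat\pi})-F(\boldsymbol V^\pi)\le CLH\big(\sqrt{U(\pi)}+1/N\big).$$
*In particular, under Assumption 1, $\mathrm{SubOpt}(\widehat\pi)\le\epsilon$ and $\mathrm{Violation}(\widehat\pi)\le2\epsilon/\rho$, where*
$$\epsilon=C(1+\rho)\sqrt D\,H\big(\sqrt{U(\pi^*)}+1/N\big).$$

*Proof.* See Appendix A. ∎

### 4.2 Results for linear kernel CMOMDPs

**Theorem 2** (Self-consistent intervals)**.** *Under Assumption 2, with probability at least $1-\xi$, the output of SCORE satisfies (1), and $\Gamma_h\le3\Gamma_h^*$ for every $h$.*

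*Proof.* See Appendix B. In outline, the initial measure exceeds $\nu^*$ by a factor of at most $8N^2$, however badly the features are conditioned. Each round then replaces a factor $M$ by $2\sqrt M$. ∎

Theorems 1 and 2 assume no coverage. Under the coverage condition of Wu et al., they give the following rate.

**Corollary 1** (Single-policy coverage)**.** *Suppose Assumptions 1 and 2 hold and $\mu_h^{\pi^*}\le\varsigma\mu_h^{\pi^\tau}$ for all $h,\tau$. With probability at least $1-2\xi$,*
$$\epsilon\le C(1+\rho)\beta J\sqrt{\frac{D\,\varsigma dH^3\log(2/\xi)}{N}}.$$

*Proof.* See Appendix C. ∎

For adaptive data we use the same principle sequentially. Let $\Psi$ bound both $\sum_{s'}\|\psi(x,s')\|_2$ and $\|\varphi(x)\|_2$. Put $M_0=1+NB\Psi$ and $\kappa^2=36\big(d\log(9M_0)+\log(2HD/\xi)\big)$.

**Theorem 3** (Adaptive data)**.** *Under compliance, the sequential estimator of Appendix D is a $\xi$-uncertainty quantifier. Suppose also that Assumption 1 holds, and that each $\pi^\tau$ is chosen from earlier trajectories and satisfies $\mu_h^{\pi^*}\le\varsigma\mu_h^{\pi^\tau}$. Then, with probability at least $1-2\xi$,*
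$$\epsilon\le C(1+\rho)\kappa^2\sqrt{D\varsigma H^3/N}.$$

*Proof.* See Appendix D. ∎

### 4.3 Lower bounds

Fix a step and its design $x_1,\dots,x_N$, with next states drawn independently. We compare SCORE with a benchmark that uses the whole design at once. Let $b=\beta\sqrt{2J}$, and let $\Gamma^\circ$ solve
$$\Gamma^\circ=b\|\psi\|_{(\Lambda^\circ)^{-1}},\qquad\Lambda^\circ=B^{-2}I+\sum_{\tau=1}^NA_{x_\tau}(P+\Gamma^\circ).\tag{4}$$
The solution exists by Lemma 1, applied with one fold and multiplier $b$.

**Theorem 4** (Entrywise optimality)**.**

(a) *If $\sum_{s'}\Gamma^\circ(x_\tau,s')\le1$ for all $\tau$, then SCORE satisfies $|\widehat P-P|\le\Gamma\le3\Gamma^\circ$ with probability at least $1-\xi$.*

(b) *Let $Q\ge(P+\Gamma^\circ)/2$ be a kernel and let $e$ be an entry. Consider any interval for that entry with coverage at least $7/8$ under every kernel $Q+\psi^\top\theta$ with $\|\theta\|_2\le B/2$. Under $Q$, its half-width is at least $\Gamma^\circ(e)/(4b)$ with probability at least $1/4$.*

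*Proof.* See Appendix E.1. ∎

If $\Gamma^\circ\le P$, both parts apply with $Q=P$. Every width is then optimal at the true kernel up to the logarithmic factor $12b$. Under the weaker condition that all rows of $\Gamma^\circ$ sum to at most one, part (b) applies to the nearby kernel obtained by normalizing $P+\Gamma^\circ$, taken as the known offset.

**Theorem 5** (Minimax lower bound)**.** *Let $H\ge4$, $\varsigma\ge3$, $d,D\ge1$ and $N\ge\varsigma dH$. For every algorithm, some linear kernel CMOMDP and behavior policy satisfy the conditions of Corollary 1 with $\rho=1$ and*
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge c\sqrt{D\varsigma dH^3/N}.$$

*Proof.* See Appendix E.2. The construction is of the standard tabular kind (Xie et al., 2021). ∎

The last result shows that a sharper analysis of maximum likelihood could not give Theorem 2. It is an incidental-parameter effect, as in Neyman and Scott (1948).

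**Proposition 1** (Failure of maximum likelihood)**.** *Fix $\xi$. There is a sequence of linear kernel models and designs, with $d,N\to\infty$, each having an entry $e$ with two properties. Every maximum likelihood estimator errs by $1/4$ at $e$ with probability tending to one. SCORE satisfies $|\widehat P(e)-P(e)|\le\Gamma(e)=\widetilde O(N^{-1/2})$ with probability at least $1-\xi$.*

*Proof.* See Appendix E.3. ∎

## 5 Conclusion

Regressing a linear kernel against its own upper confidence bound removes the regularity constant and the polynomial dependence on the state space. It extends tabular Bernstein intervals to arbitrary features and makes minimax-optimal offline multi-objective learning computationally tractable. Our rate for adaptive data is a factor $\sqrt d$ above the lower bound, and we have not shown that the factor $1+\rho$ is necessary.

## A Proof of Theorem 1

**Lemma 2.** *On the event (1), every Markov policy satisfies $\|\widetilde{\boldsymbol V}^\pi-\boldsymbol V^\pi\|_\infty\le6H\sqrt{q(\pi)}$ and $q(\pi)\le324\,U(\pi)$.*

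*Proof.* Since $|P-\widetilde P|\le2\Gamma$, each entry satisfies
$$\frac{(P-\widetilde P)^2}{P+\widetilde P}\le\min\Big\{\frac{4\Gamma^2}{\widetilde P},\,2\Gamma\Big\}\le\frac{6\Gamma^2}{\widetilde P+\Gamma}.$$
Consider the kernels $K=(1-\gamma)P+\gamma\delta_\dagger$ and $\widetilde K=(1-\gamma)\widetilde P+\gamma\delta_\dagger$, and their average $\bar K$. On a row with $\gamma=1$ they coincide. On any other row, $\mathrm{KL}\le\chi^2$ gives
$$\max\{\mathrm{KL}(K\|\bar K),\mathrm{KL}(\widetilde K\|\bar K)\}\le\sum_{s'}\frac{(P-\widetilde P)^2}{2(P+\widetilde P)}\le\frac\gamma4 .$$

Write $q=q(\pi)$, and let $q'$ be the halting probability under $K$. In either chain, the halting probability equals the expected sum of $\gamma_h(x_h)$ over the steps not spent in $\dagger$. By the chain rule, the trajectory laws under $K$ and $\widetilde K$ have KL divergences at most $q'/4$ and $q/4$ from the law under $\bar K$.

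Let $\mathsf H$ be the $\ell_2$ distance between the square roots of these two trajectory laws. The square of this distance is always at most the KL divergence, so the triangle inequality gives
$$|\sqrt q-\sqrt{q'}|\le\mathsf H\le(\sqrt q+\sqrt{q'})/2,$$
where the first inequality restricts to halted trajectories. Hence $q'\le9q$ and $q\le9q'$, and the total variation distance is at most $\mathsf H\le2\sqrt q$.

We now bound each coordinate of the value error in three steps.

- Replacing $\widehat c^i$ by $c^i$ in the halting model costs at most $\sqrt{Hq}$, by $|\widehat c^i-c^i|\le\sqrt\gamma$ and Cauchy–Schwarz.
- Replacing $\widetilde K$ by $K$ costs at most $2H\sqrt q$.
- Removing the halting costs at most $Hq'\le H\sqrt{q'}\le3H\sqrt q$.

This proves the first claim. For the second, $P+\Gamma\le3(\widetilde P+\Gamma)$ gives $q'\le\sum_h\mathbb E_\pi\gamma_h(x_h)\le36\,U(\pi)$. ∎

Given $\pi$, let $u$ be the smallest grid point with $u\ge\sqrt{q(\pi)}$. Then $u\le2\sqrt{q(\pi)}+1/N$. If Algorithm 2 selects $\widehat u$, Lemma 2 gives
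$$F(\boldsymbol V^{\widehat\pi})\le F(\widetilde{\boldsymbol V}^{\widehat\pi})+6LH\widehat u\le F(\widetilde{\boldsymbol V}^{\pi})+6LHu\le F(\boldsymbol V^\pi)+18LH\sqrt{q(\pi)}+6LH/N .$$
The bound on $q(\pi)$ proves the first statement. Taking $\pi=\pi^*$ gives $\mathrm{SubOpt}(\widehat\pi)+\rho\,\mathrm{Violation}(\widehat\pi)\le\epsilon$. The remaining claims follow from $\mathrm{Violation}\ge0$ and Assumption 1. ∎

## B Proof of Theorem 2

Fix $h$, and condition on $x_1,\dots,x_N$ and the folds. By Assumption 2, the $s'_\tau$ are independent with laws $P(\cdot|x_\tau)$.

**Lemma 3** (One round)**.** *Suppose $\nu$ is fixed and $\nu\ge\max\{P,G(\nu)\}$. For each fold $j$ and entry $e$, with probability at least $1-2\exp(-\iota)$,*
$$|\psi(e)^\top(\widehat\theta_j(\nu)-\theta)|\le G(\nu)(e).$$

*Proof.* Write $\Lambda=\Lambda_j(\nu)$, $a=\|\psi(e)\|_{\Lambda^{-1}}$ and $Z_\tau=\psi(e)^\top\Lambda^{-1}\psi(x_\tau,s'_\tau)/\nu(x_\tau,s'_\tau)$. By (2),
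$$\psi(e)^\top(\widehat\theta_j(\nu)-\theta)=\sum_{\tau:j_\tau=j}(Z_\tau-\mathbb EZ_\tau)-B^{-2}\psi(e)^\top\Lambda^{-1}\theta .$$
The last term has absolute value at most $a$, because $\Lambda\succeq B^{-2}I$ and $\|\theta\|_2\le B$. The condition $\nu\ge G(\nu)$ and Cauchy–Schwarz give $|Z_\tau|\le a/\beta$. The condition $\nu\ge P$ gives
$$\sum_{\tau:j_\tau=j}\mathbb EZ_\tau^2\le\psi(e)^\top\Lambda^{-1}\Big(\sum_{\tau:j_\tau=j}A_{x_\tau}(\nu)\Big)\Lambda^{-1}\psi(e)\le a^2 .$$
By Bernstein's inequality, with the stated probability the error is at most $a\big(1+\sqrt{2\iota}+4\iota/(3\beta)\big)\le\beta a$. ∎

**Lemma 4** (Initialization)**.** *If $G(\nu)\le\nu$, then $|P-P^0|\le N\,G(\nu)$.*

*Proof.* Let $t=\|\theta\|_{\Lambda_1(\nu)}$. Cauchy–Schwarz gives $|P-P^0|\le tG(\nu)/\beta\le t\nu/\beta$. Each row of $P-P^0$ has $\ell_1$ norm at most 2, so
$$t^2\le1+\sum_{\tau:j_\tau=1}\sum_{s'}\frac{(P-P^0)^2}{\nu}(x_\tau,s')\le1+\frac{2Nt}\beta .$$
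Thus $t\le1+2N/\beta$. Since $\beta\ge3$, we get $t/\beta\le N$. ∎

We prove by induction that, as long as the intervals of the preceding rounds are valid,
$$\max\{P,G(\nu_k)\}\le\nu_k\le M_k\nu^*,\qquad M_1=8N^2,\quad M_{k+1}=2\sqrt{M_k}.\tag{5}$$

*Base case.* Write $\nu^0=\nu[P^0]$. Lemma 4 gives $P\le P^0+NG(\nu^0)\le N\nu^0\le\nu_1$. Lemma 1 gives $G(\nu_1)\le\sqrt{2N}\,G(\nu^0)\le N\nu^0\le\nu_1$. Applying Lemma 4 to $\nu^*$,
$$P^0+G(4N\nu^*)\le P+N\Gamma^*+2\sqrt N\,\Gamma^*\le4N\nu^* .$$
So $\nu^0\le4N\nu^*$ by Lemma 1, and $\nu_1\le8N^2\nu^*$.

*Inductive step.* The measure $\nu_k$ depends on next states only from folds before $k$. Conditionally on those, Lemma 3 gives $|\widehat P^{(k)}-P|\le\Gamma^{(k)}$ except with probability $2|\mathcal S|^2|\mathcal A|\exp(-\iota)$. On this event,
$$P\le\nu_{k+1}\le P+2\Gamma^{(k)}\le P+2\sqrt{M_k}\,\Gamma^*\le M_{k+1}\nu^* .$$
Moreover, $\Gamma^{(k)}\le\nu_{k+1}\le\nu_k$, so $G(\nu_{k+1})\le\Gamma^{(k)}\le\nu_{k+1}$. This proves (5).

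Since $M_{k+1}/4=\sqrt{M_k/4}$, the choice of $J$ gives $M_J\le8$. Hence $\Gamma^{(J)}\le\sqrt8\,\Gamma^*\le3\Gamma^*$.

For a fixed cost coordinate and pair $x$, the ridge bias is at most $\|\varphi(x)\|_{\Sigma^{-1}}$. The coefficients of the independent noise terms have squared sum at most $\|\varphi(x)\|^2_{\Sigma^{-1}}$. By Hoeffding's inequality, the error is at most $(1+\sqrt{\iota/2})\|\varphi(x)\|_{\Sigma^{-1}}\le\Gamma^c(x)$ except with probability $2\exp(-\iota)$. A union bound over all steps, rounds, entries and costs gives total failure probability at most $4\xi/5$. ∎

## C Proof of Corollary 1

We use a leave-one-out argument, as Cohen et al. (2015) do for leverage scores. The additional point is that removing one sample also moves the measure.

Fix $h$. For $T\subseteq[N]$, let $\Lambda_{T,j}$, $G_T$ and $\nu_T=P+\Gamma_T$ be the matrices, width map and self-consistent measure built from the trajectories in $T$. We keep $\beta$ and the fold labels unchanged. Set
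$$k_T(x)=\min\Big\{1,\sum_{s'}\frac{\Gamma_T^2}{\nu_T}(x,s')\Big\},\qquad k_{T,j}(x)=\min\big\{1,\ \beta^2\operatorname{tr}\big(\Lambda_{T,j}(\nu_T)^{-1}A_x(\nu_T)\big)\big\}.$$
Then $k_T\le\sum_jk_{T,j}$. Enlarging $T$ decreases $G_T$, so by Lemma 1 it decreases $\nu_T$, $\Gamma_T$ and $k_T$.

**Lemma 5.** $\sum_{\tau\in T}k_{T\setminus\tau,\,j_\tau}(x_\tau)\le4\beta^2Jd$.

*Proof.* Let $\ell_\tau=\operatorname{tr}\big(\Lambda_{T,j_\tau}(\nu_T)^{-1}A_{x_\tau}(\nu_T)\big)$. These numbers sum to at most $d$ within each fold. It therefore suffices to bound the $\tau$-th term by $4\beta^2\ell_\tau$, which is immediate if $\ell_\tau>1/2$.

If $\ell_\tau\le1/2$, then $\Lambda_{T\setminus\tau,j}(\nu_T)\succeq\Lambda_{T,j}(\nu_T)/2$ for every $j$. Consequently,
$$\Lambda_{T\setminus\tau,j}(\nu)\succeq\Lambda_{T,j}(\nu_T)/4\qquad\text{whenever }\nu\le2\nu_T.\tag{6}$$
This gives $P+G_{T\setminus\tau}(2\nu_T)\le P+2\Gamma_T\le2\nu_T$. By Lemma 1, $\nu_T\le\nu_{T\setminus\tau}\le2\nu_T$. Now apply (6) at $\nu_{T\setminus\tau}$ and use $A_{x_\tau}(\nu_{T\setminus\tau})\preceq A_{x_\tau}(\nu_T)$. ∎

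The pair $(x_\tau,j_\tau)$ is independent of the other trajectories and labels. Therefore
$$\mathbb E\,k_{T\setminus\tau,j_\tau}(x_\tau)\ge\frac1J\,\mathbb E\big[\mathbb E_{x\sim\mu_h^{\pi^\tau}}k_{T\setminus\tau}(x)\big]\ge\frac1{J\varsigma}\,\mathbb E\big[\mathbb E_{x\sim\mu_h^{\pi^*}}k_T(x)\big].$$
Summing over $\tau\in T$ and using Lemma 5 gives $\mathbb E[\mathbb E_{\mu_h^{\pi^*}}k_T]\le4\varsigma\beta^2J^2d/|T|$.

For costs, put $\ell_\tau=\|\varphi(x_\tau)\|^2_{\Sigma_T^{-1}}$, so that $\sum_\tau\ell_\tau\le d$. The same two cases give $\min\{1,\beta^2\|\varphi(x_\tau)\|^2_{\Sigma_{T\setminus\tau}^{-1}}\}\le2\beta^2\ell_\tau$. The cost term thus has expectation at most $2\varsigma\beta^2d/|T|$.

Let $U_T$ denote (3) at $\pi^*$, evaluated with these widths from $T$. We have shown that $\mathbb EU_T\le6\varsigma H\beta^2J^2d/|T|$.

Let $m=\lceil\log_2(1/\xi)\rceil$. If $N\ge m$, take $m$ disjoint blocks of $\lfloor N/m\rfloor$ trajectories. By Markov's inequality and independence, with probability at least $1-\xi$ some block has $U_T\le12\varsigma H\beta^2J^2d/|T|$. Monotonicity in $T$ then gives
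$$U_{[N]}\le24\varsigma H\beta^2J^2dm/N .$$
If $N<m$, this holds because $U_{[N]}\le2H$. Finally, $U(\pi^*)\le9U_{[N]}$ on the event of Theorem 2, and Theorem 1 completes the proof. ∎

## D Proof of Theorem 3

Rescale the features so that $B=1$, and fix $h$. Start from $\Lambda_0=I$ and $\widehat\theta_0=0$. For $\tau=1,\dots,N$, set
$$\nu_\tau=(P^0+\psi^\top\widehat\theta_{\tau-1})_++\kappa\|\psi\|_{\Lambda_{\tau-1}^{-1}},\qquad\Lambda_\tau=\Lambda_{\tau-1}+A_\tau,\qquad A_\tau=A_{x_\tau}(\nu_\tau).$$
Define $\widehat\theta_\tau$ as in (2), using $\Lambda_\tau$ and the first $\tau$ samples, each with its own measure. Return $\widehat P=P^0+\psi^\top\widehat\theta_N$ and $\Gamma=\kappa\|\psi\|_{\Lambda_N^{-1}}$. Estimate costs as before, with $\Gamma^c=\kappa\|\varphi\|_{\Sigma^{-1}}$.

**Validity.** Since $\nu_\tau\ge\|\psi\|_2/\|\Lambda_{\tau-1}\|^{1/2}$, we have $\|A_\tau\|\le\Psi\|\Lambda_{\tau-1}\|^{1/2}$. Hence $\|\Lambda_N\|^{1/2}\le M_0$.

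Let $S_t$ be the sum over $\tau\le t$ of the conditionally centered vectors $\psi(x_\tau,s'_\tau)/\nu_\tau(x_\tau,s'_\tau)$. Then $\widehat\theta_t-\theta=\Lambda_t^{-1}(S_t-\theta)$. Call $t$ a *failure* if $\|\widehat\theta_t-\theta\|_{\Lambda_t}>\kappa$. Time $0$ is not a failure.

Fix a vector $v$, and stop at the first $t$ that is a failure or has $\|v\|_{\Lambda_t}>\kappa/2$. Up to and including that time, $\nu_\tau\ge P$. The increments of $v^\top S_t$ are then bounded by 1 in absolute value and have conditional variance at most $v^\top A_\tau v$. Because $\exp(y)\le1+y+y^2$ for $|y|\le1$, the stopped process
$$\exp\Big(v^\top S_t-\sum_{\tau\le t}v^\top A_\tau v\Big)$$
is a supermartingale.

Take a $\kappa/(16M_0)$-net of the Euclidean ball of radius $\kappa/4$, with at most $(9M_0)^d$ points. By Ville's inequality, except with probability $\xi/(2H)$, every net point satisfies
$$v^\top S_t\le\|v\|_{\Lambda_t}^2+\kappa^2/36\tag{7}$$
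up to its stopping time.

Suppose $t$ is the first failure, and let $z=\|S_t\|_{\Lambda_t^{-1}}>0$. Choose a net point $v$ within $\Lambda_t$-distance $\kappa/16$ of $\kappa\Lambda_t^{-1}S_t/(4z)$. Then $\|v\|_{\Lambda_t}\le5\kappa/16$, so (7) applies at $t$. Also $v^\top S_t\ge3\kappa z/16$. It follows that $z\le0.67\kappa$ and $\|\widehat\theta_t-\theta\|_{\Lambda_t}\le z+1\le\kappa$, a contradiction.

For costs we use Theorem 2 of Abbasi-Yadkori et al. (2011). For conditionally $\frac12$-sub-Gaussian noise, unit ridge and a parameter of norm at most one, it bounds the error in $\Sigma$-norm by $1+\sqrt{\frac12\log(\det(\Sigma)^{1/2}/\delta)}$ with probability $1-\delta$. Here $\det(\Sigma)^{1/2}\le M_0^d$, so the bound is at most $\kappa$ for $\delta=\xi/(2HD)$. A union bound proves validity.

**Rate.** Let $y_\tau(x)\in[0,2]$ be the integrand of (3) with the widths available before trajectory $\tau$. These widths decrease with $\tau$. Without failures, $\nu_\tau\le2\big(P+\kappa\|\psi\|_{\Lambda_{\tau-1}^{-1}}\big)$. The kernel part of $y_\tau(x_\tau)$ is therefore at most
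$$2\kappa^2\min\{1,\operatorname{tr}(\Lambda_{\tau-1}^{-1}A_\tau)\}\le4\kappa^2\log\frac{\det\Lambda_\tau}{\det\Lambda_{\tau-1}} .$$
The cost part obeys the same bound with $\Sigma_\tau$ in place of $\Lambda_\tau$. Thus $\sum_\tau y_\tau(x_\tau)\le16\kappa^2d\log M_0\le\kappa^4$.

Any $Y\in[0,1]$ satisfies $\mathbb E\exp(-Y)\le\exp(-\mathbb EY/2)$. Apply this conditionally to $y_\tau(x_\tau)/2$. With probability at least $1-\xi/H$,
$$\sum_\tau\mathbb E_{\mu_h^{\pi^\tau}}y_\tau\le2\sum_\tau y_\tau(x_\tau)+4\log(H/\xi).$$
Coverage and monotonicity of the widths give $U(\pi^*)\le C\varsigma H\kappa^4/N$. Theorem 1 completes the proof. ∎

## E Proofs for Section 4.3

### E.1 Proof of Theorem 4

(a) We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices $X_i$ have norm at most $r$, and $\mu=\lambda_{\min}(\sum_i\mathbb EX_i)$, then
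$$\Pr\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le\mu/2\Big\}\le d\exp(-\mu/(8r)).$$

Put $\nu^\circ=P+\Gamma^\circ$, and conjugate the summands of $\Lambda_j(\nu^\circ)$ by $(\Lambda^\circ)^{-1/2}$. The summand for sample $\tau$ is present with probability $1/J$, and its trace is at most
$$b^{-2}\sum_{s'}\frac{(\Gamma^\circ)^2}{\nu^\circ}(x_\tau,s')\le b^{-2}.$$
Split the deterministic ridge term into summands of norm at most $b^{-2}$. Then $\mu\ge1/J$, so $\Lambda_j(\nu^\circ)\succeq\Lambda^\circ/(2J)$ for all $j$ except with probability $Jd\exp(-\beta^2/4)\le\xi/5$.

On this event $G(\nu^\circ)\le\Gamma^\circ$, so $\Gamma^*\le\Gamma^\circ$ by Lemma 1. Appendix B, which conditions on the design and folds, gives the claim.

(b) We may assume $\psi(e)\ne0$. Let
$$\theta'=\frac{(\Lambda^\circ)^{-1}\psi(e)}{2\|\psi(e)\|_{(\Lambda^\circ)^{-1}}},\qquad Q'=Q+\psi^\top\theta' .$$
Then $\|\theta'\|_{\Lambda^\circ}=1/2$, which gives $\|\theta'\|_2\le B/2$ and $|Q'-Q|\le\Gamma^\circ/(2b)\le Q$. Since $\psi$ has zero row sums, $Q'$ is a kernel. It satisfies $Q'(e)-Q(e)=\Gamma^\circ(e)/(2b)$.

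The KL divergence between the two data laws is at most
$$\sum_\tau\sum_{s'}\frac{(\psi^\top\theta')^2}{Q}(x_\tau,s')\le2\|\theta'\|_{\Lambda^\circ}^2=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under $Q$, the interval therefore contains $Q(e)$ with probability at least $7/8$ and $Q'(e)$ with probability at least $3/8$. It contains both with probability at least $1/4$. ∎

### E.2 Proof of Theorem 5

There are $d$ hub states and two absorbing states, good and bad. The initial state leads to a uniformly random hub. From any hub and under any action, the process moves to a uniformly random hub with probability $1-1/H$ and is absorbed otherwise.

Given absorption from hub $i$ at step $h$, actions $0,1,2$ lead to the bad state with probabilities $\frac12$, $\frac12+\theta_{h,i}$ and $\frac34$. For $2\le h\le H/2$, let
$$\theta_{h,i}=\sigma_{h,i}\Delta,\qquad\sigma_{h,i}\in\{\pm1\},\qquad\Delta=\sqrt{\varsigma dH/(44N)}\le1/4 .$$
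At other steps let $\theta_h=0$. Every cost coordinate is the indicator of the bad state. Take $g(v)=\sum_iv_i/\sqrt D$ and $\mathcal W^*=[0,H]^D$. Definition 1 and Assumption 1 then hold.

At hubs, the behavior policy plays actions 0 and 1 with probability $1/\varsigma$ each, and action 2 otherwise. Elsewhere both it and $\pi^*$ play action 0. Hub visitation does not depend on the policy, and the visitation ratios at the absorbing states are at most 3. So the coverage condition holds.

For $2\le h\le H/2$, each hub has probability between $1/(2d)$ and $1/d$. Let $w_{h,i}$ be the conditional probability that $\widehat\pi$ plays a suboptimal action there. Such an action raises the probability of entering the bad state by at least $\Delta/H$, and entering it costs at least $H/2$. Hence
$$\mathrm{SubOpt}(\widehat\pi)\ge\frac{\sqrt D\,\Delta}{4d}\sum_{h,i}w_{h,i}.$$

The conditional action law of a fixed policy at a hub does not depend on $\sigma$, even if the policy uses its history. Flipping $\sigma_{h,i}$ changes the optimal action, and changes the data law by a KL divergence of at most $22\Delta^2N/(\varsigma dH)=1/2$. By Pinsker's inequality, $\mathbb Ew_{h,i}\ge1/4$ on average over uniform $\sigma$. There are $d(\lfloor H/2\rfloor-1)\ge dH/5$ such pairs, so the average suboptimality is at least $\sqrt D\,\Delta H/80$. ∎

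### E.3 Proof of Proposition 1

Take one step, next states $\{0,1\}$, and actions $x_1,\dots,x_K,y_1,\dots,y_K,z$. With parameter $\theta=(\lambda_1,\dots,\lambda_K,t)$ and $m=\lceil\log^2K\rceil$, let
$$P(1|x_i)=\lambda_i,\qquad P(1|y_i)=\lambda_i+t/m,\qquad P(1|z)=t .$$
Set $B=\sqrt{K+1}$, which admits every valid kernel. The true parameter is $\lambda=0$, $t=1/4$. Each $x_i$ and $y_i$ is played $m$ times, so $N=2mK$. The entry of interest is $e=(z,1)$.

*Maximum likelihood.* Let $Z_i$ count the transitions from $y_i$ to state 1. With $p=\lambda_i$ and $p'=\lambda_i+t/m$, the log-likelihood of pair $i$ is
$$m\log(1-p)+Z_i\log p'+(m-Z_i)\log(1-p').$$
Let $f_i(t)$ be its maximum over $\lambda_i$, for $t\in[0,1]$.

If $Z_i=0$, then $f_i(t)=m\log(1-t/m)\le f_i(0)-t$. If $Z_i\ge1$, the maximizer at $t=0$ is $p=p'=\bar p$, where $\bar p=Z_i/(2m)\le1/2$. The gradient there is $\frac m{1-\bar p}(-1,1)$, so concavity gives $f_i(t)\le f_i(0)+2t$.

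Since $\Pr(Z_i\ge1)\le1/4$, fewer than $K/3$ of the $Z_i$ are positive with probability tending to one. On that event, $t=0$ is the unique maximizer of $\sum_if_i$, and the error at $e$ is $1/4$.

*SCORE.* Let $\bar\Gamma=2b^2/m$ on the rows $x_i,y_i$ and $\bar\Gamma=3b^2/\sqrt K$ on row $z$. At the entries $(x_i,1)$ and $(y_i,1)$, we have $P+\bar\Gamma\le3b^2/m$. The whole-design matrix for the measure $P+\bar\Gamma$ therefore has quadratic form at least
$$\frac{m^2}{3b^2}\sum_{i=1}^K\big[\lambda_i^2+(\lambda_i+t/m)^2\big]\ge\frac{Kt^2}{6b^2}.$$
The resulting widths are at most $\sqrt3\,b^2/m$ on the logged rows and $\sqrt6\,b^2/\sqrt K$ on row $z$. Both are below $\bar\Gamma$, so Lemma 1 applied to (4) gives $\Gamma^\circ\le\bar\Gamma$.

Since $b^2=O(\log K\log\log K)$, we have $4b^2\le m$ for large $K$. Theorem 4(a) then applies, and with probability at least $1-\xi$,
$$|\widehat P(e)-P(e)|\le\Gamma(e)\le9b^2/\sqrt K=\widetilde O(N^{-1/2}).\qquad∎$$
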